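\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sT}{\mathcal{T}}
\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{On Uniqueness in Sparse Phase Retrieval from
Subquadratically Many Fourier Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for recovering a $k$-sparse signal from its Fourier
magnitudes at prescribed frequencies usually pass through the
autocorrelation, at a cost of order $k^2$ measurements. We determine
what fewer measurements can guarantee. If a frequency set detects all
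sequences with at most $4k-3$ nonzero entries, then its magnitudes
determine almost every real signal on every $k$-point support other
than an arithmetic progression. The support is unknown, and the length
and dimension are arbitrary. In particular, the lowest $2k-1$
magnitudes of the zero-padded DFT suffice. If the set detects all
$m$-sparse sequences, then the undetermined signals have codimension at
least a constant times $\min(m/k,\rho)$, where $\rho$ is the least
number of progressions with a common step that partition the support.
Both terms are optimal up to a constant factor.
\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, partial Fourier measurements, spark, generic
uniqueness, sumsets.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{diffraction} experiment records the magnitude of a
Fourier transform and loses its phase \cite{Millane}. The detector also
has a finite aperture, so only some frequencies are recorded. When the
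object consists of a few point sources, one may hope that sparsity
makes up for both losses.

The loss of phase alone has been studied in detail. The full Fourier
magnitude is equivalent to the autocorrelation. Ranieri \emph{et al.}
\cite{Ranieri} gave conditions under which the autocorrelation
determines a signal whose support is \emph{collision free}, meaning
that no nonzero difference of positions is repeated. Jaganathan, Oymak
and Hassibi \cite[Thm.~II.1]{JOH} showed that it determines almost
every complex $k$-sparse signal whose support is not an arithmetic
progression. For periodic signals, a corresponding conjecture was
formulated in \cite{BE}, and stability was studied in \cite{Zhang}. All
of these works use every frequency.

Ohlsson and Eldar \cite{OE} asked how many Fourier magnitude
measurements (FMMs) are really needed. For freely chosen real
measurement vectors they obtained the count $4k-1$. For FMMs they
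obtained $2(k^2-k+1)$, by treating the autocorrelation as an arbitrary
$(k^2-k+1)$-sparse vector and applying linear compressive
sensing.\footnote{The theorem in \cite{OE} asks for a prime number of
measurements. The result on which it rests, \cite[Thm.~1.1]{CRT}, needs
a prime transform length. Definition~\ref{def:spark} isolates the
property that the argument uses.} This quadratic count is the one
reported in the survey \cite{BBE}, and methods of Prony type have the
same cost \cite{CEG,BP}. Linear counts follow from general dimension
arguments if the frequencies are drawn from a continuous distribution
\cite{DG,Alberti}. Such arguments say nothing about a prescribed set,
for instance the low frequencies of a DFT. We are not aware of an
earlier subquadratic guarantee for that set.

This paper makes three contributions. First, we show that the linear
condition behind \cite{OE} is needed only at sparsity $4k-3$ if a null
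set of amplitudes is excluded. Collisions are allowed, and the
admissible supports are exactly those for which the full Fourier
magnitude would suffice. Second, we cover the whole range between
linear and quadratic: the condition at sparsity of order $jk$
determines the autocorrelation outside a set of codimension $j$. It
also determines the signal outside such a set, unless the support is a
union of $O(j)$ progressions with a common step. Even for complete
data, this goes beyond the positive codimension given by \cite{JOH}.
Third, we show that the dependence on the frequencies and on the
support is optimal up to constants.

\section{The Partial Fourier Phase Retrieval Problem}
Let $D\subset\Z^d$ and $\Omega\subset\R^d$ be finite. For a real signal
$x$ supported in $D$, put
\begin{equation}
\hat x(\omega)=\sum_t x(t)e^{-i\langle\omega,t\rangle},\qquad
\sA(x)=\big(|\hat x(\omega)|^2\big)_{\omega\in\Omega}.
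\end{equation}
The setting of \cite{OE} is $D=\{0,\dots,M-1\}$, with $\Omega$ a part
of the $2M$-point DFT grid. The vector $\sA(x)$ samples the transform
of the autocorrelation of $x$, which is an even sequence on $D-D$.

Two signals are \emph{equivalent} if one is obtained from the other by
shifts, reflection and a global sign. A signal is $k$-sparse if it has
at most $k$ nonzero entries. Fix $S\subseteq D$ with $|S|=k\ge2$. Let
$\sE(S)$ be the set of $x\in\R^S$ for which some real $k$-sparse $y$,
supported anywhere in $D$ and not equivalent to $x$, satisfies
$\sA(y)=\sA(x)$. Let $\sE_0(S)\subseteq\sE(S)$ be the set of $x$ for
which $y$ can be chosen with a different autocorrelation. Both sets are
semialgebraic, and our aim is to bound their dimensions. One quantity
will describe the frequencies and another the support.

\begin{df}[$m$-spark property]\label{def:spark}
The set $\Omega$ has the $m$-spark property if no nonzero real even
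sequence on $D-D$ with at most $m$ nonzero entries has a transform that
vanishes on $\Omega$.
\end{df}

This is the usual condition of linear compressive sensing, restricted
to even sequences.

\begin{df}[Progression number]
We write $\rho(S)=\min_{q\ne0}|(S+q)\setminus S|$.
\end{df}

Thus $\rho(S)$ is the least number of arithmetic progressions with a
common step that partition $S$. It equals $1$ for a progression and
$k-1$ for a collision free set. Subtracting the progressions in pairs
gives
\begin{equation}\label{eq:diff}
|S-S|\le 2\rho(S)k.
\end{equation}

\subsection{Polynomial Formulation}
We relabel positions by a homomorphism $\Z^d\to2\Z$ that is injective
on $D-D$. This neither creates nor destroys coincidences among
differences, so it does not affect $\rho(S)$, equivalence, or equality
of autocorrelations. Sequences now become Laurent polynomials in one
variable $z$.

For finite $T\subset\Z$, let $V_T$ be the \emph{complex} span of
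$\{z^t:t\in T\}$. Write $\deg f$ for the largest exponent of $f\neq0$.
On an $n$-dimensional space of Laurent polynomials, $\deg$ takes
exactly $n$ values. Put
\begin{equation}
f^*(z)=f(1/z),\qquad B(f,g)=fg^*+f^*g.
\end{equation}
No coefficient is conjugated, so $B$ is symmetric and bilinear. The
autocorrelation of a real $x$ is $xx^*$.

Let $\sN$ be the complex span of the real even sequences on $D-D$ whose
transforms, before relabeling, vanish on $\Omega$. For any two Laurent
polynomials, write $f\equiv g$ if $f-g\in\sN$. Then $\sA(x)=\sA(y)$
means $xx^*\equiv yy^*$. By taking real and imaginary parts, the
$m$-spark property gives
\begin{equation}\label{eq:spark}
f\equiv0\text{ and $f$ has at most $m$ terms}\ \Longrightarrow\ f=0.
\end{equation}

The classical device of reflecting the zeros of a factor shows what no
choice of frequencies can achieve.

\begin{prop}[Unavoidable ambiguities]\label{prop:flip}
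If $\rho(S)\le k-2$, then $\dim\sE(S)\ge k-\rho(S)+1$ for every
$\Omega$.
\end{prop}
\begin{proof}
Let $q$ attain $\rho(S)$. Take $\alpha>1$ and a real $g$ supported in
$S\cap(S-q)$, a set of $k-\rho(S)\ge2$ points. Then $x=(1+\alpha z^q)g$
and $y=(\alpha+z^q)g$ lie in $V_S$, and $xx^*=yy^*$. They can be
equivalent only if $g=\pm z^\tau g^*$ for some $\tau$, which fails when
the two extreme coefficients of $g$ have different absolute values. For
such $g$ the map $(\alpha,g)\mapsto x$ is finite-to-one, because
$-1/\alpha$ is the $q$th power of a root of $x$.
\end{proof}

\subsection{Families of Ambiguous Pairs}
As in \cite{BE}, we study pairs of signals with equal measurements. For
each $T\subseteq D$ with $|T|=k$, the set
\[
\{(x,y)\in V_S\times V_T:\ xx^*\equiv yy^*\}
\]
is a complex algebraic cone. By a \emph{component} we mean an
irreducible component $Z$ of one of these cones. There are finitely
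many. Let $\pi(Z)$ be the closure of the projection of $Z$ to $V_S$.
The Euclidean and Zariski closures agree, and $\dim Z\ge\dim\pi(Z)$.

Call $Z$ \emph{trivial} if one relation $y=\pm z^\tau x$ or
$y=\pm z^\tau x^*$ holds throughout $Z$. The sets $\pi(Z)$ with $Z$
nontrivial cover $\sE(S)$. Those for which $xx^*\ne yy^*$ somewhere on
$Z$ cover $\sE_0(S)$. The real points of $\pi(Z)$ have real dimension
at most its complex dimension, so it suffices to bound the latter. When
studying one component, we may translate $S$ and $T$ separately and
replace $y$ by $-y$ or $y^*$, since $xx^*$ and $yy^*$ do not change.

We shall move within $Z$ until $x$ has very few terms. There the
derivatives of the equation $xx^*\equiv yy^*$ are sparse enough for
\eqref{eq:spark} to apply. Evaluating the Jacobian at a signal with few
terms is also used in \cite{Zhang}, for local stability from complete
data. Here the competitor need not be close to $x$, and two
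observations are needed to control it. Define
\[
\sT(x,y)=\{(u,w)\in V_S\times V_T: B(x,u)\equiv B(y,w)\}.
\]

\begin{lem}\label{lem:limit}
Let $x_0\in\pi(Z)$ with $x_0x_0^*\not\equiv0$. There is a nonzero
$y_0\in V_T$ such that $\dim\sT(x_0,y_0)\ge\dim Z$, and either
$(x_0,y_0)\in Z$ or $y_0y_0^*\equiv0$.
\end{lem}
\begin{proof}
At every $(x,y)\in Z$, the space $\sT(x,y)$ contains the Zariski
tangent space of $Z$. Hence
\begin{equation}\label{eq:tan}
\dim\sT(x,y)\ge\dim Z.
\end{equation}
The left side is the dimension of a kernel, so it cannot drop in a
limit. It is also unchanged when $y$ is multiplied by a nonzero scalar.
Choose $(x_n,y_n)\in Z$ with $x_n\to x_0$. If $y_n$ has a limit point,
take it as $y_0$. It is nonzero because $x_0x_0^*\not\equiv0$.
Otherwise $\|y_n\|\to\infty$, and a limit point $y_0$ of $y_n/\|y_n\|$
satisfies $y_0y_0^*\equiv0$.
\end{proof}

\begin{lem}\label{lem:cone}
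Let $(x_0,y_0)\in Z$ and $\sL=B(x_0,V_S)+B(y_0,V_T)$. Then
$\sT(x_0,y_0)$ contains an algebraic cone of dimension $\dim Z$ on
which $B(u,u)-B(w,w)\in\sL+\sN$.
\end{lem}
\begin{proof}
Take the tangent cone of $Z$ at $(x_0,y_0)$, which has dimension
$\dim Z$ \cite[Lect.~20]{Harris}. If $(x_0+u,y_0+w)\in Z$, then
\[
2B(x_0,u)-2B(y_0,w)+B(u,u)-B(w,w)\in\sN.
\]
Apply a linear functional that annihilates $\sN$. The linear part of
the resulting equation vanishes on the tangent cone. If the functional
also annihilates $\sL$, the linear part is absent, and the quadratic
part vanishes on the tangent cone.
\end{proof}

\section{Uniqueness from Partial Fourier Magnitudes}
We first treat a linear number of measurements, where the argument is
short and the constant explicit. Section~\ref{sec:trade} gives the
general bound, and Section~\ref{sec:sharp} shows that it is optimal.

\subsection{A Linear Number of Measurements and Almost Every Signal}

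\begin{thm}[Unique recovery of almost every signal]\label{thm:ae}
Suppose that $\Omega$ has the $(4k-3)$-spark property and that $S$ is
not an arithmetic progression. Then $\dim\sE(S)<k$. Thus almost every
$x\in\R^S$ is, up to equivalence, the only $k$-sparse signal on $D$
with measurements $\sA(x)$.
\end{thm}

By Proposition~\ref{prop:flip}, the conclusion fails for every
progression with $k\ge3$, whatever the frequencies.

\begin{proof}
Since $S$ is not a progression, $k\ge3$. Let $Z$ be a component with
$\pi(Z)=V_S$. We must show that $Z$ is trivial. Translate so that
$\min S=0$, and apply Lemma~\ref{lem:limit} with $x_0=1$.

For nonzero $u\in V_S$, the polynomial $B(1,u)=u+u^*$ is nonzero and
has at most $2k-1$ terms. So $B(1,\cdot)$ is injective on $V_S$ modulo
$\sN$. Since $\dim\sT(1,y_0)\ge k$, this space is the graph $u=Aw$ of a
linear map $A:V_T\to V_S$. For $t\in T$, the exponents of
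$B(y_0,z^t)-B(1,Az^t)$ lie in the four sets $\pm(T-t)$ and $\pm S$.
Each contains $0$, so there are at most $4k-3$ terms. By
\eqref{eq:spark} and linearity,
\begin{equation}\label{eq:first}
B(y_0,w)=B(1,Aw),\qquad w\in V_T.
\end{equation}
It follows that $\sL=B(1,V_S)$, which meets $\sN$ only in $0$. Both $1$
and the nonzero polynomial $y_0y_0^*$ belong to $\sL$.
Lemma~\ref{lem:limit} therefore gives $(1,y_0)\in Z$, and then
$y_0y_0^*=1$. Thus $y_0=\pm z^\tau$, and we normalize to $y_0=1$. Now
\eqref{eq:first} says that $Az^t=z^{|t|}$. In particular $|t|\in S$ for
all $t\in T$.

The cone in Lemma~\ref{lem:cone} has dimension at least $k$, so it is
the whole graph of $A$. Suppose that $a,b>0$ and $a,-b\in T$.
Polarization shows that
\[
B(z^a,z^b)-B(z^a,z^{-b})=z^{a-b}+z^{b-a}-z^{a+b}-z^{-a-b}
\]
lies in $\sL+\sN$. As $4+(2k-1)\le4k-3$, it lies in $\sL$, and hence
$a+b\in S$. With $P=T\cap[0,\infty)$ and $R=(-T)\cap[0,\infty)$, we
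have proved that
\[
P+R\subseteq S,\qquad |P|+|R|-1=k.
\]
Finite sets of integers with at least two elements each satisfy
$|P+R|\ge|P|+|R|-1$, with equality only for progressions with a common
step \cite[Ch.~1]{Nathanson}. That would make $S=P+R$ a progression. So
one of $P,R$ is $\{0\}$, and after a reflection $T=S$.

Finally, $B(x+y,x-y)=2(xx^*-yy^*)\equiv0$ on $Z$. For $(x,y)$ near
$(1,1)$, the map $B(x+y,\cdot)$ is still injective on $V_S$ modulo
$\sN$. Hence $x=y$ on a neighborhood of $(1,1)$ in $Z$, and by
irreducibility on all of $Z$.
\end{proof}

\begin{cor}[Low frequencies]\label{cor:low}
Let $D=\{0,\dots,M-1\}$, $L\ge2M-1$ and
$\Omega=\{2\pi n/L:0\le n<N\}$. Then $\Omega$ has the $(2N-1)$-spark
property. In particular, $N=2k-1$ FMMs determine almost every real
signal on each $k$-point support that is not a progression.
\end{cor}
\begin{proof}
If the transform of an even sequence vanishes on $\Omega$, it vanishes
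at $2\pi n/L$ for all $|n|<N$. The nodes $e^{-2\pi it/L}$ with $|t|<M$
are distinct. Any $2N-1$ or fewer columns of this Vandermonde system
are therefore independent.
\end{proof}

The count is within a factor of two of the number of unknown
amplitudes. Theorem~\ref{thm:ae} applies in the same way to any other
frequency set from compressive sensing. For example, if
$D=\{0,\dots,M-1\}^d$, then $O(k\log^4(2M)^d)$ random points of the
$(2M)^d$-point DFT grid have the required property with high
probability \cite{RV}.

\subsection{More Measurements and the Size of the Exceptional Set}
\label{sec:trade}
Our main result says that the exceptional set keeps shrinking as the
spark grows.

\begin{thm}[Codimension of the exceptional set]\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$1\le j\le k$, and suppose that $\Omega$ has the $Cjk$-spark property.
Then, for every $S\subseteq D$ with $|S|=k$,
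\begin{itemize}
\item[(a)] $\dim\sE_0(S)\le k-j$;
\item[(b)] $\dim\sE(S)\le k-j$ if $\rho(S)\ge Cj$.
\end{itemize}
\end{thm}

At $j=k$, part (a) is the quadratic guarantee for the autocorrelation
in \cite{OE}, up to the constant. Theorems~\ref{thm:ae} and
\ref{thm:main} together give an absolute $c>0$ such that
\begin{equation}\label{eq:law}
k-\dim\sE(S)\ \ge\ c\min\{m/k,\ \rho(S)\}
\end{equation}
whenever $\rho(S)\ge2$ and $\Omega$ has the $m$-spark property with
$m\ge4k-3$. By Proposition~\ref{prop:flip} and
Corollary~\ref{cor:low}, the lowest $O(k\rho(S))$ frequencies thus give
the same order of codimension as the complete Fourier magnitude.

The proof uses two lemmas. The first turns congruences into equalities.
The second is a robust form of the sumset fact used above.

\begin{lem}\label{lem:transfer}
Let $g$ have at most $n$ terms, and let $W\subseteq V_T$ be a subspace
of codimension $r$ with $B(g,W)\subseteq V_F+\sN$. If \eqref{eq:spark}
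holds with $m\ge|F|+2n(r+1)$, then $B(g,W)\subseteq V_F$. Moreover,
$B(g,V_T)\subseteq V_{F'}$ for a set with $|F'|\le|F|+2nr$.
\end{lem}
\begin{proof}
Choose $I\subseteq T$ with $|I|=r$ and $V_T=W\oplus V_I$. Then $W$ has
a basis of polynomials $w$ with at most $r+1$ terms. Each such $B(g,w)$
has at most $2n(r+1)$ terms, so it lies in $V_F$ by \eqref{eq:spark}.
The space $B(g,V_I)$ involves at most $2nr$ further exponents.
\end{proof}

\begin{lem}\label{lem:sumset}
Let $r\ge0$ be an integer, and let $P,R,\Lambda\subset\Z$ be finite
sets with $|P|,|R|\ge2$ and $|\Lambda|\le|P|+|R|+r$. Suppose that each
set $a+R$ with $a\in P$, and each set $P+b$ with $b\in R$, has at most
$r$ elements outside $\Lambda$. Then $\rho(\Lambda)\le19r+8$.
\end{lem}
\begin{proof}
By symmetry, assume $|P|\ge|R|$. Write $R=\{b_1<\dots<b_n\}$,
$a=\max P$ and $q=b_2-b_1$. At least $n-2-r$ elements of $\Lambda$
exceed $a+b_2$. So at most $|P|+2r+2$ do not, and at least $|P|-r$ of
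these lie in $P+b_1$. Hence at most $3r+2$ elements of $\Lambda$ up to
$a+b_2$ lie outside $P+b_1$.

This has two consequences. First,
$|(P+b_2)\setminus(P+b_1)|\le4r+2$, that is,
$|(P+q)\setminus P|\le4r+2$. Second, the smallest $\max(|P|-r,0)$
elements of $\Lambda$ lie in $P+b_1$, with at most $3r+2$ exceptions.
Reversing the order gives the same statement for the largest elements
and $P+b_n$. At most $3r$ elements of $\Lambda$ belong to neither
group.

Thus all but $9r+4$ elements of $\Lambda$ lie in $P+b_1$ or $P+b_n$. In
each of these two sets, adding $q$ takes all but $5r+2$ elements into
$\Lambda$. Therefore $|(\Lambda+q)\setminus\Lambda|\le19r+8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The constants in $O(\cdot)$ below are absolute and do not depend on
$C$. Only finitely many occur, and $C$ is chosen large in terms of
them. Call a space \emph{thin} if it lies in some $V_F$ with
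$|F|=O(jk)$. Then every thin space that occurs meets $\sN$ only in $0$,
and every use of Lemma~\ref{lem:transfer} is justified.

Let $Z$ be a component with $\dim\pi(Z)>k-j$. Steps 1--3 show that $Z$
is trivial or $\rho(S)=O(j)$, which proves (b). Step 4 proves (a).

\emph{Step 1: a sparse point of $Z$.}
Let $S_0$ consist of the $j$ smallest elements of $S$, and put
$S_+=S\setminus S_0$. By dimension, the cone $\pi(Z)$ contains a
nonzero $x_0\in V_{S_0}$. The space $B(x_0,V_S)$ is thin, so
$x_0x_0^*\not\equiv0$. For $u\in V_{S_+}$, the product $x_0^*u$ has
only positive exponents and $x_0u^*$ only negative ones. Hence
$B(x_0,\cdot)$ is injective on $V_{S_+}$ modulo $\sN$.

Take $y_0$ from Lemma~\ref{lem:limit}. Imposing $u\in V_{S_+}$ on
$\sT(x_0,y_0)$ leaves a space of dimension greater than $k-2j$. By the
injectivity just shown, it is the graph of a linear map
\[
A:W\to V_{S_+},
\]
where $W$ has codimension less than $2j$ in $V_T$. By
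Lemma~\ref{lem:transfer}, the space $\sL=B(x_0,V_S)+B(y_0,V_T)$ is
thin. It contains $y_0y_0^*\ne0$, so $(x_0,y_0)\in Z$. Congruences
within $\sL$ are equalities, and thus
\begin{equation}\label{eq:exact}
x_0x_0^*=y_0y_0^*,\qquad B(y_0,w)=B(x_0,Aw)\ \ (w\in W).
\end{equation}
For the same reason, $\dim\sL=2k-\dim\sT(x_0,y_0)<k+j$.

By \eqref{eq:exact}, the supports of $x_0$ and $y_0$ have the same
diameter $2\ell$. Translate $S$ and $T$ so that both polynomials have
extreme exponents $\pm\ell$. Then $S_+\subset(\ell,\infty)$, and
$\deg B(x_0,u)=\ell+\deg u>2\ell$ for nonzero $u\in V_{S_+}$. The set
$\Lambda$ of degrees occurring in $\sL$ therefore satisfies
\begin{equation}\label{eq:Lambda}
S_++\ell\subseteq\Lambda,\qquad|\Lambda|<k+j.
\end{equation}

If $w\ne0$ is supported in $(0,\ell]$ or in $[-\ell,0)$, then
$B(y_0,w)$ is nonzero and has degree at most $2\ell$, so $w\notin W$.
Each of these intervals thus contains fewer than $2j$ points of $T$.
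With $T_\pm=\{t\in T:\pm t>\ell\}$, we get
\begin{equation}\label{eq:Tpm}
|T_+|+|T_-|>k-4j.
\end{equation}
Comparing degrees in \eqref{eq:exact} also gives, for $w\ne0$,
\begin{equation}\label{eq:degA}
\deg Aw=\begin{cases}\deg w,&w\in W\cap V_{T_+},\\
\deg w^*,&w\in W\cap V_{T_-}.\end{cases}
\end{equation}

\emph{Step 2: if $|T_+|>4j$ and $|T_-|>4j$, then $\rho(S)=O(j)$.}
On $W\times W$ define
\[
Q(v,w)=B(Av,Aw)-B(v,w).
\]
Impose $u\in V_{S_+}$ on the cone of Lemma~\ref{lem:cone}, and take an
irreducible component of largest dimension. This gives an irreducible
cone $\Gamma\subseteq W$, of codimension less than $2j$ in $V_T$, on
which $Q(v,v)\in\sL+\sN$. For each $v\in\Gamma$, the subspace
\[
H(v)=\{w\in W:Q(v,w)\in\sL+\sN\}
\]
contains the Zariski tangent space of $\Gamma$ at $v$. So it too has
codimension less than $2j$ in $V_T$.

We shall choose subspaces $X,Y\subseteq V_T$, each of dimension greater
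than $4j$, with $\dim X+\dim Y=|T_+|+|T_-|$. We also choose injective
linear maps $\varphi$ on $X$ and $\psi$ on $Y$, with polynomial values,
and a basis of $X$ on which $\deg\varphi$ takes distinct values. A
nonzero combination of at most $4j$ basis vectors is called
\emph{short}. The choices will satisfy:
\begin{itemize}
\item[(i)] for nonzero $v\in X\cap W$ and $w\in Y\cap W$, the
polynomial $Q(v,w)$ is nonzero, of degree
$\deg\varphi(v)+\deg\psi(w)$;
\item[(ii)] $Q(v,W)$ is thin for every short $v\in\Gamma$.
\end{itemize}
They depend on $K=\{v\in V_{T_+\cup T_-}:B(y_0,v)=0\}$.

Suppose first that $\dim K>4j$. Put $\psi(w)=y_0^*w-y_0w^*$. If
$w=w_++w_-$ with $w_\pm\in V_{T_\pm}$, then the parts of $B(y_0,w)$ and
$\psi(w)$ with positive exponents are $y_0^*w_++y_0w_-^*$ and
$y_0^*w_+-y_0w_-^*$. These parts determine the two polynomials.
Changing the sign of $w_-$ therefore maps $K$ onto the kernel of $\psi$
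in $V_{T_+\cup T_-}$. Let $Y$ be a complement of this kernel. Since
$\psi$ is injective on $V_{T_+}$, we have $\dim Y>4j$. Take $X=K$ and
$\varphi(v)=z^{-\ell}v$, with any basis of distinct degrees. For
$v\in K$ we have $Av=0$ and $v^*=-y_0^*v/y_0$, so
\[
Q(v,w)=-B(v,w)=v\,\psi(w)/y_0.
\]
This gives (i). For $v\in K\cap\Gamma$ we have
$B(v,H(v))\subseteq\sL+\sN$, and Lemma~\ref{lem:transfer} gives (ii).

Suppose instead that $\dim K\le4j$. Take $X=V_{T_-}$ with its monomial
basis, $Y=V_{T_+}$, $\varphi(v)=v^*$ and $\psi(w)=w$. For $v,w$ as in
(i), $B(v,w)$ has degree $\deg v^*+\deg w$. Both $Av$ and $Aw$ have
only positive exponents, so by \eqref{eq:degA} all exponents of
$B(Av,Aw)$ are smaller. This gives (i). By \eqref{eq:Tpm},
$\dim\ker A<8j$, so $AH(v)$ has codimension less than $10j$ in $V_S$
for $v\in\Gamma$. If $v$ is also short, then $B(v,V_T)$ is thin, and
\[
B(Av,AH(v))\subseteq B(v,V_T)+\sL+\sN.
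\]
Lemma~\ref{lem:transfer} shows that $B(Av,V_S)$ is thin, which gives
(ii).

In either case, define
\begin{align*}
P&=\{\deg\varphi(v):v\in\Gamma\text{ short}\},\\
R&=\{\deg\psi(w):0\ne w\in\Gamma\cap Y\}.
\end{align*}
The span of any $2j$ basis vectors of $X$ contains a nonzero point of
$\Gamma$. At that point, $\deg\varphi$ equals its value at one of those
vectors. So $|P|>\dim X-2j$, and likewise $|R|>\dim Y-2j$. By
\eqref{eq:Lambda} and \eqref{eq:Tpm}, $|\Lambda|\le|P|+|R|+9j$.

If $v\in\Gamma$ is short and $0\ne w\in H(v)\cap Y$, then
$Q(v,w)\in\sL$ by (ii). By (i),
\begin{equation}\label{eq:sum}
\deg\varphi(v)+\deg\psi(w)\in\Lambda.
\end{equation}
Fix $a\in P$, attained at $v$. Since $H(v)\cap Y$ has codimension less
than $2j$ in $Y$, \eqref{eq:sum} shows that fewer than $2j$ elements of
$a+R$ lie outside $\Lambda$. Next fix $b\in R$, attained at $w$. The
cone $\Gamma\cap H(w)$ has codimension less than $4j$ in $V_T$. It
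therefore contains a short $v$ in the span of any $4j$ basis vectors,
and $w\in H(v)$ by the symmetry of $Q$. By \eqref{eq:sum}, fewer than
$4j$ elements of $P+b$ lie outside $\Lambda$.

Lemma~\ref{lem:sumset} with $r=9j$ now gives $\rho(\Lambda)=O(j)$. By
\eqref{eq:Lambda}, $\rho(S)\le\rho(\Lambda)+3j=O(j)$.

\emph{Step 3: otherwise, $Z$ is trivial or $\rho(S)=O(j)$.}
After a reflection of $y$, we may assume $|T_-|\le4j$. By
\eqref{eq:Tpm} and \eqref{eq:degA}, the set $G=S_+\cap T$ has more than
$k-10j$ elements. We claim that, unless $Z$ is trivial, there are a
polynomial $g$, not a scalar multiple of $x_0$, and a subspace
$W_1\subseteq V_G$ of dimension $k-O(j)$ such that
\begin{equation}\label{eq:g}
\deg g=\deg g^*,\qquad B(g,W_1)\subseteq B(x_0,V_{S_+}).
\end{equation}

If $y_0$ is not a scalar multiple of $x_0$, take $g=y_0$ and
$W_1=W\cap V_G$. Otherwise $y_0=\pm x_0$ by \eqref{eq:exact}, and we
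may assume $y_0=x_0$. If $Z$ is not trivial, there are points
$(x_n,y_n)\to(x_0,x_0)$ in $Z$ with $x_n\ne y_n$. Put
$p_n=(x_n+y_n)/2$ and $v_n=(x_n-y_n)/2$, and let $g$ be a limit point
of $v_n/\|v_n\|$. It has at most $2k$ terms. From $B(p_n,v_n)\equiv0$
we obtain $B(x_0,g)\equiv0$, and hence $x_0g^*=-x_0^*g$. So
$\deg g=\deg g^*$, and $g$ is not a scalar multiple of $x_0$. Moreover,
\[
B(x_n,u)-B(y_n,w)=B(p_n,u-w)+B(v_n,u+w).
\]
Restricting \eqref{eq:tan} to $u,w\in V_G$ shows that the space
\[
\{(u',w')\in V_G\times V_G:B(p_n,u')\equiv B(v_n,w')\}
\]
has dimension at least $k-O(j)$. Rescaling $v_n$ and passing to the
limit gives the same bound with $(x_0,g)$ in place of $(p_n,v_n)$. On
this last space the projection to $w'$ is injective. Let $W_1$ be its
image. Lemma~\ref{lem:transfer} turns the congruences into equalities,
and the claim follows.

Now let $0\ne w\in W_1$, and write $B(g,w)=B(x_0,u)$ with
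$u\in V_{S_+}$. If $\deg g>\ell$, then $\deg u=\deg w+q$, where
$q=\deg g-\ell>0$. If $\deg g\le\ell$, comparing the parts with
positive exponents gives $u=\theta w$, where $\theta=g^*/x_0^*$. This
rational function is not constant, and it has a finite limit $\gamma$
at infinity. So $u-\gamma w=(\theta-\gamma)w$ is an element of $V_S$ of
degree $\deg w+q$, for some $q<0$ independent of $w$. In both cases, at
least $\dim W_1$ elements $s\in S$ have $s+q\in S$. Hence
$\rho(S)=O(j)$.

\emph{Step 4: $xx^*=yy^*$ on $Z$.}
This is clear if $Z$ is trivial. Otherwise $\rho(S)=O(j)$, so $V_{S-S}$
is thin by \eqref{eq:diff}. Let $(x,y)\in Z$ be near $(x_0,y_0)$. Then
$B(x,\cdot)$ is injective on $V_{S_+}$ modulo $\sN$. As in Step 1,
\eqref{eq:tan} gives a subspace of $V_T$, of codimension less than
$2j$, that $B(y,\cdot)$ maps into $V_{S-S}+\sN$. By
Lemma~\ref{lem:transfer}, $B(y,V_T)$ is thin. Thus $xx^*-yy^*$ is an
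element of $\sN$ with $O(jk)$ terms, and it vanishes. By
irreducibility, it vanishes on all of $Z$.
\end{proof}

\subsection{Optimality of the Spark Condition}\label{sec:sharp}
Proposition~\ref{prop:flip} shows that the term $\rho(S)$ is needed in
\eqref{eq:law}. The term $m/k$ is needed as well, even in the absence
of collisions.

\begin{thm}[A matching example]\label{thm:sharp}
For $1\le j<k$, there are a finite $D\subset\Z^{2k}$, a collision free
$S\subset D$ with $|S|=k$, and a finite $\Omega$ with the $jk$-spark
property, such that $\dim\sE_0(S)\ge k-j$.
\end{thm}

Taking $j=k-1$ shows that a spark condition which guarantees the
autocorrelation of \emph{every} $k$-sparse signal, in every dimension,
must have the quadratic order found in \cite{OE}.

\begin{proof}
Let $D$ be the standard basis of $\Z^{2k}$, split into two sets $S,T$
of size $k$. Put $n=k+j$. Choose an $n$-dimensional subspace
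$U\subset\C^{D}$, defined over $\R$, on which any $n$ coordinates are
independent. Its annihilator $U^\perp$ under $a^{\mathsf T}b$ has
dimension $k-j$, and its nonzero vectors have more than $n$ nonzero
entries. In particular, none is supported in $S$ or in $T$.

We first arrange that $U$ has many vectors with unimodular entries. The
cone $\Sigma=\{a\otimes b:a,b\in U\}$ has dimension $2n-1$, is smooth
away from $0$, and is Cohen--Macaulay \cite[Ch.~18]{Eisenbud}. Define
$\mu:\Sigma\to\C^D$ by $\mu(a\otimes b)=(a_ib_i)_i$. Its zero set is
the union of the cones $\{a_I=0,\ b_{I^c}=0\}$ with $|I|,|I^c|<n$, each
of dimension $2j-1$. At a general point of each, $a$ and $b$ have no
further zero entries, so $\mu$ is a submersion there. Hence $\mu$ is
dominant, and it is a submersion along a general fiber. The tensors
$a\otimes\bar a$ are Zariski dense in $\Sigma$, so we may take this
fiber over a point $(|a_i|^2)_i$ with $a\in U$ and all $a_i\ne0$. After
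a positive rescaling of the coordinates of $U$, that point is
$(1,\dots,1)$.

The $2k-1$ equations $a_ib_i=a_1b_1$ now cut out a subscheme
$\Sigma'\subset\Sigma$ of the expected dimension $2j$, smooth outside a
set of dimension at most $2j-2$. It is Cohen--Macaulay, and so normal
by Serre's criterion \cite[Ch.~18]{Eisenbud}. As a cone it is
connected, and hence it is reduced and irreducible. Let
\[
U_1=\{a\in U:|a_i|=1\text{ for all }i\}.
\]
The real multiples of $a\otimes\bar a$ with $a\in U_1$ are the real
points of $\Sigma'$ under Hermitian transposition. They include a
smooth point, so they are Zariski dense. Consequently, if a matrix $J$
satisfies $a^{\mathsf T}J\bar a=0$ on $U_1$, then
\begin{equation}\label{eq:J}
a^{\mathsf T}(J-\Delta)b=0\quad\text{for all }a,b\in U,
\end{equation}
where $\Delta$ is some diagonal matrix of trace zero.

Let $\Omega$ consist of the $\omega$ for which
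$(e^{-i\langle\omega,t\rangle})_{t\in D}=(a_S,\lambda a_T)$, with
$a\in U_1$ and $|\lambda|=1$. A finite subset imposes the same linear
conditions on sequences on $D-D$, so it suffices to treat this infinite
set.

Let $h$ be a real even sequence on $D-D$ with $\hat h=0$ on $\Omega$.
Form the symmetric matrix with entries $h(s-t)$ for $s\ne t$ and
diagonal entries $h(0)/(2k)$. Let $J_0$ be its block diagonal part with
respect to $S,T$, and let $J_1$ be its part with rows in $T$ and
columns in $S$. Separating powers of $\lambda$ shows that both satisfy
\eqref{eq:J}, with matrices $\Delta_0$ and $\Delta_1$. Let $U_S$ and
$U_T$ be the subspaces of $U$ supported in $S$ and in $T$. Each has
dimension $j$, and any $j$ coordinates in its support are independent
on it.

The matrix $J_1-\Delta_1$ maps $U_T$ into $U^\perp\cap\C^T=\{0\}$, so
$\Delta_1$ vanishes on $T$. Its transpose shows in the same way that
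$\Delta_1$ vanishes on $S$. Then $J_1U\subseteq U^\perp\cap\C^T$ is
zero, so the rows of $J_1$ lie in $U^\perp\cap\C^S=\{0\}$. Thus
$J_1=0$.

The block diagonal matrix $J'=J_0-\Delta_0$ annihilates $U_S$ and $U_T$
for the same reason. So each of its nonzero rows has at least $j+1$
nonzero entries. If $J'\ne0$, then $J'U\ne\{0\}$, because no nonzero
row lies in $U^\perp$. As $J'U\subseteq U^\perp$, there are then more
than $n$ nonzero rows, and $h$ has more than $jk$ nonzero entries. If
$J'=0$, then $J_0$ is a scalar matrix of trace zero, and $h=0$. This
proves the $jk$-spark property.

Finally, let $(x,y)\in\R^S\times\R^T$ be a nonzero vector of $U^\perp$.
Then $\hat y(\omega)=-\lambda\hat x(\omega)$ on $\Omega$, so
$\sA(x)=\sA(y)$. The signal $x$ has at least two nonzero entries. Its
autocorrelation is therefore nonzero at some lag outside $T-T$, and
$x\in\sE_0(S)$. These $x$ are the nonzero vectors of a subspace of
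dimension $k-j$.
\end{proof}

\section{Conclusion}
A spark condition of quadratic order is what it takes to determine the
autocorrelation of every sparse signal. For almost every signal, a
linear condition already gives uniqueness on each support where the
complete Fourier magnitude would, and the lowest $2k-1$ DFT magnitudes
meet it at every length. Between these extremes, the $m$-spark property
confines the ambiguous signals to codimension of order at least
$\min(m/k,\rho(S))$, and neither term can be improved in general. The
results concern exact data and do not supply an efficient algorithm.
The example in Theorem~\ref{thm:sharp} has dimension $2k$, so
particular frequency sets in low dimension may do better than their
spark guarantees.

\end{document}
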